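# A near-linear time approximation scheme for fixed-plus-linear lot-sizing with an emission constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uncapacitated lot-sizing over $T$ periods with a cap on total emissions. Retel Helmrich, Jans, Van den Heuvel and Wagelmans showed that this problem is $\mathcal{NP}$-hard and gave a fully polynomial time approximation scheme (FPTAS) that runs in time $T^3/\varepsilon^2$, up to logarithmic factors. For fixed-plus-linear costs and emissions with integer data, we reduce this to $T/\varepsilon^2$, up to factors polylogarithmic in $T$, $1/\varepsilon$ and the largest input number. The algorithm is deterministic, meets the cap exactly, and does not need the zero inventory property. It extends to multiple production modes and to piecewise linear concave production functions. For arbitrary concave functions, we obtain time $T^2/\varepsilon^2$ up to logarithmic factors, given a positive lower bound on the optimum and a bound on the growth of the costs near zero.

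## 1 Introduction

A firm that has committed to an emission target must take it into account when it plans production. Set-ups, production and storage all cause emissions, and the cheapest plan may exceed the target. Benjaafar et al. (2013) therefore added a global emission constraint to the lot-sizing model of Wagner and Whitin (1958). Absi et al. (2013) consider several related constraints, and Romeijn et al. (2014) study a bi-objective version.

The closest work to ours is that of Retel Helmrich et al. (2012). For concave costs and emissions, they give an FPTAS with running time $\mathcal O(T^3\max\{\ln^2(opt/LB),1\}/\varepsilon^2)$, where $LB$ is a lower bound on the optimal value $opt$. They also identify *co-behaving* costs and emissions, for which some optimal plan has the zero inventory property.

In the co-behaving case, the problem is a restricted shortest path problem in an acyclic network with $\Theta(T^2)$ arcs. The scheme of Ergun et al. (2002) then takes $\mathcal O(T^3/\varepsilon)$ time, and that of Ashvinkumar et al. (2025) takes time $T^2/\varepsilon$ up to logarithmic factors. Ashvinkumar (2026) achieves time near-linear in the number of arcs, but may exceed the cap by a factor $1+\varepsilon$. Any method that lists the arcs needs quadratic time. Moreover, without co-behaviour an optimal plan need not be a path at all. It may contain one of $\Theta(T^3)$ possible double-sourcing blocks, with a fractional split between the two sources.

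In this paper, we approximate the fixed-plus-linear problem without listing either the arcs or the blocks. The table compares the running times, omitting logarithmic factors.

| Costs and emissions | Earlier | This paper |
|---|---|---|
| fixed-plus-linear, integer data | $T^3/\varepsilon^2$ | $T/\varepsilon^2$ (Theorem 9) |
| the same, and co-behaving | $T^2/\varepsilon$ | $T/\varepsilon^2$ (Theorem 9) |
| concave | $T^3/\varepsilon^2$ | $T^2/\varepsilon^2$ (Theorem 11) |

Since the input has to be read, the dependence on $T$ in Theorem 9 is optimal up to logarithmic factors. The comparison has three limits. In the co-behaving case, the earlier bound remains better for $\varepsilon<1/T$. Theorem 9 needs integer emissions and depends logarithmically on their size, whereas the original FPTAS does not. Theorem 11 needs a positive lower bound and a growth bound near zero; the latter replaces the original assumption that certain nonlinear equations can be solved.

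Our main algorithm computes Lagrangian labels forwards and backwards in time. Their cost errors may accumulate, but the errors of the two directions nearly cancel somewhere along an optimal plan. Expensive arcs are rare on that plan, so we can process them for many multipliers at once. Finally, two searches locate the double-sourcing block. The second of these trades precision in the costs against precision in the multiplier.

Several ingredients come from earlier work. Keeping one label per cost interval goes back to Sahni (1977), and bidirectional labelling is used by Righini and Salani (2006). Ravi and Goemans (1996) and Berger et al. (2011) move in small steps between Lagrangian solutions in order to meet a budget. We assign demand units to production periods as Krarup and Bilde (1977) do, and we use lower envelopes in the manner of Wagelmans et al. (1992); see also Federgruen and Tzur (1991) and Aggarwal and Park (1993).

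Section 2 defines the problem and Section 3 collects structural properties. Sections 4.1–4.4 develop the near-linear scheme, and Section 4.5 treats general concave functions. Section 5 concludes.

## 2 Problem definition

Let $d_t$, $x_t$ and $I_t$ be the demand, production and ending inventory in period $t$. The problem, known as ELSEC, is

$$
\begin{aligned}
\min\quad & \textstyle\sum_{t=1}^T \big(p_t(x_t)+h_t(I_t)\big) &&(1)\\
\text{s.t.}\quad & I_t=I_{t-1}+x_t-d_t,\quad x_t,I_t\ge0\quad(t=1,\dots,T),\qquad I_0=0, &&(2)\\
& \textstyle\sum_{t=1}^T \big(\hat p_t(x_t)+\hat h_t(I_t)\big)\le\hat C. &&(3)
\end{aligned}
$$

All functions are concave and nondecreasing on $[0,\infty)$. They vanish at zero, where they may jump. We write $D_j=d_1+\dots+d_j$, and may assume that $D_T>0$ and $I_T=0$. A solution of (2) is a *plan*, and it is *feasible* if it satisfies (3). The cost and emission of a plan, or part of a plan, $Z$ are denoted by $c(Z)$ and $e(Z)$. Throughout, $0<\varepsilon\le1$.

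An instance is *fixed-plus-linear* if $p_t(x)=K_t+p_tx$ for $x>0$ and $h_t(I)=h_tI$, and likewise for the emissions. For such instances, we always assume that all data are nonnegative integers and that all except $\hat C$ are at most $U\ge2$. The notation $\tilde{\mathcal O}$ hides a factor polynomial in $\log(TU/\varepsilon)$.

## 3 Structural properties

Consider the network with nodes $0,\dots,T$. For $i<j$, arc $(i,j)$ means that period $i+1$ produces the demand of periods $i+1,\dots,j$. The arc is *empty* if $D_i=D_j$, and then it has no cost or emission. Every plan with the zero inventory property is a path from $0$ to $T$. We write concatenation as juxtaposition.

Let $i+2\le v\le j$ and $m=D_j-D_{v-1}$. For $0\le q\le m$, the *bridge* $M(q)$ serves periods $i+1,\dots,j$ with

$$x_{i+1}=D_{v-1}-D_i+q,\qquad x_v=m-q.$$

Thus $M(0)$ consists of the arcs $(i,v-1)$ and $(v-1,j)$, and $M(m)$ is the arc $(i,j)$. The cost and emission of $M(q)$ are concave on $[0,m]$. Hence they are continuous on $(0,m)$, and their values at the endpoints are at most their limits there.

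**Theorem 1** (Retel Helmrich et al., 2012, Theorem 6) *Every feasible instance has an optimal plan with at most one period $v$ such that $I_{v-1}>0$ and $x_v>0$.*

If such a period exists, we take the nearest zero-inventory nodes on either side of it. So some optimal plan is either a path, or a path followed by a bridge with $0<q<m$ followed by a path.

For a positive integer $n$, define the grid

$$G_n=\{2^a(1+b/n): a\in\mathbb Z,\ b=0,\dots,n-1\}.$$

Consecutive elements differ by a factor of at most $1+1/n$. For $0<\rho\le D_T$, let $\Gamma$ consist of the elements of $G_n$ from the largest one not above $\rho$ to the smallest one not below $D_T$. Then $|\Gamma|=\mathcal O(n\log(2D_T/\rho))$. Let $\eta(\rho)$ be the maximum of $f(\rho)-f(0+)$ over all cost functions $f=p_t,h_t$.

**Lemma 2** *Let $0<q<m$. Rounding either $q$ or $m-q$ up to the nearest element of $\Gamma\cup\{m\}$ raises the cost of $M(q)$ by at most $c(M(q))/n+T\eta(\rho)$. At least one of the two roundings does not raise its emission.*

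**Proof** Rounding $q$ up increases only $x_{i+1},I_{i+1},\dots,I_{v-1}$. These are at most $T$ quantities. Each has a value $u\ge q$ and grows by at most $\max\{u/n,\rho\}$. By concavity, $f(u+u/n)\le(1+1/n)f(u)$ and $f(u+\rho)\le f(u)+\eta(\rho)$. Rounding $m-q$ up increases only $x_v$, and the same estimates apply. Finally, a concave function cannot exceed its value at $q$ on both sides of $q$. □

The rest of this section concerns fixed-plus-linear instances. Identify the demand of period $k$ with the interval $(D_{k-1},D_k]$. For $D_{t-1}\le X\le Y\le D_T$, the *leg* $(t;X,Y)$ produces the units in $(X,Y]$ in period $t$ and stores them until they are needed.

Put $H_t=h_1+\dots+h_{t-1}$ and $\pi_t=p_t-H_t$. Let $S$ be the continuous function with $S(0)=0$ and slope $H_k$ on $(D_{k-1},D_k)$. A leg with $X=Y$ costs nothing. Otherwise,

$$c(t;X,Y)=K_t+\pi_t(Y-X)+S(Y)-S(X). \tag{4}$$

The emission has the same form, with $\hat K_t$, $\hat\pi_t$ and $\hat S$. We use the following facts.

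* Arc $(i,j)$ is the leg $(i+1;D_i,D_j)$. A bridge consists of the legs $(i+1;D_i,X)$ and $(v;X,D_j)$, where $X=D_{v-1}+q$.
* Any legs whose intervals partition $(0,D_T]$ define a plan. Its cost and emission are at most the sums over the legs.
* The unit cost along a leg is nonnegative and nondecreasing. In particular, for fixed $t$ and $X$, the values of $Y$ for which the cost lies in a given range form an interval.
* For a *weight* $w=e+\mu c$, write $\lambda_t=\hat\pi_t+\mu\pi_t$. The weight of a nonempty leg is
$$(\text{a function of }t\text{ and }X)+\lambda_tY+(\text{a function of }Y). \tag{5}$$

**Lemma 3** *In a fixed-plus-linear instance, every plan has cost and emission at most $W=2T^2U^2$. If $opt>0$, then $opt\ge1/(TU)$.*

**Proof** Set-ups contribute at most $TU$, and so does each of the at most $TU$ demand units. This proves the first claim.

Paths have integer costs, so suppose that the optimal plan contains a bridge with $0<q<m$. On $(0,m)$, its cost and emission are $c_0+c_1q$ and $e_0+e_1q$, with integer coefficients and $|e_1|\le TU$. If $c_1=0$, then $opt$ is an integer. Otherwise, optimality forces $e_1\ne0$ and $e_0+e_1q=\hat C$, so $opt$ is a multiple of $1/|e_1|$. □

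## 4 Algorithms

In Sections 4.1–4.4, the instance is fixed-plus-linear. We fix an integer $n\ge50$ and a guess $B>0$ for the optimal value, and put $\delta=B/n$. Later, $n$ will be of order $1/\varepsilon$ and $B$ will lie in $[1/(TU),2W]$. The *class* of a path or leg $Z$ is $\lfloor c(Z)/\delta\rfloor$.

All our searches use one standard data structure, which we call a *store*.

**Lemma 4** *Consider a collection of affine functions of one variable, each carrying at most three numerical keys. The following operations can be supported in amortised time polylogarithmic in the size of the collection:*

* *insert a function;*
* *given an argument and an interval for each key, find the function that is smallest at this argument among those whose keys lie in the intervals.*

**Proof** For a fixed collection, build a three-level range tree on the keys and keep the lower envelope of each canonical subset. A query makes one binary search in each of polylogarithmically many envelopes. Insertions are handled by the logarithmic method of Bentley and Saxe (1980). □

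A function can be restricted to an interval of arguments by using the endpoints of that interval as two of its keys.

### 4.1 Lagrangian labels

Let $\mu_0<\dots<\mu_N$ be the elements of $G_n$ from the largest one not above $1/(2B)$ to the smallest one not below $W/\delta$. Then $N=\tilde{\mathcal O}(n)$. Put $w_\ell=e+\mu_\ell c$.

For each node $j$, index $\ell$ and class $k\le2n+1$, we keep at most one path of class $k$ from $0$ to $j$. We call it a *forward $\ell$-label*. At node $0$, the only label for each $\ell$ is the path without arcs.

An arc of class $z$ has *rank* $r(z)=\lfloor\log_2\max\{z,1\}\rfloor$. Arcs of rank $r$ are processed only for indices that are multiples of $2^r$. Write $\ell[r]=2^r\lfloor\ell/2^r\rfloor$. For $j=1,\dots,T$, we carry out three steps.

1. For all $r$, all multiples $g$ of $2^r$ and all $k$, consider the $\ell$-labels of class $k$ at node $j-1$ with $\ell[r]=g$. Let $F(j-1,r,g,k)$ be one of least $w_g$.
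2. For all such $r$ and $g$, and all $\kappa\le2n$, consider the paths $F(i,r,g,k)\,(i,j)$ in which $(i,j)$ is a nonempty arc of rank $r$ and class $\kappa-k$. Let $A(j,r,g,\kappa)$ be one of least $w_g$.
3. For each $\ell$, collect the paths $A(j,r,\ell[r],\kappa)$ for all $r$ and $\kappa$. If $d_j=0$, add the $\ell$-labels of node $j-1$, extended by the empty arc. In each class, a path of least $w_\ell$ becomes the $\ell$-label.

*Backward labels* are paths to $T$. They are defined in the same way, with the order of the nodes reversed.

**Lemma 5** *All labels can be computed in $\tilde{\mathcal O}(Tn^2)$ time. If $P$ is a forward $\ell$-label at $i$ and $a=(i,j)$ is an arc with $c(Pa)\le2B$, then some forward $\ell$-label $P'$ at $j$ satisfies*

$$|c(P')-c(Pa)|<2\delta,\qquad w_\ell(P')\le w_\ell(Pa)+2\mu_\ell\,c(a)/n. \tag{6}$$

*The symmetric statement holds for backward labels.*

**Proof** Let $P$ have class $k$. If $a$ is empty, then repeated use of step 3 gives a label of class $k$ at $j$ whose weight is at most $w_\ell(P)$.

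Otherwise, let $a$ have class $z$ and rank $r$. Put $g=\ell[r]$ and $\kappa=k+z\le2n$. The path $A=A(j,r,g,\kappa)$ exists and satisfies $w_g(A)\le w_g(Pa)$. Let $P'$ be the $\ell$-label at $j$ in the class of $A$. The costs of $Pa$, $A$ and $P'$ all lie in $[\kappa\delta,(\kappa+2)\delta)$. Furthermore,

$$w_\ell(P')\le w_\ell(A)\le w_\ell(Pa)+2\delta(\mu_\ell-\mu_g).$$

Now (6) follows from $\mu_\ell-\mu_g\le(2^r-1)\mu_\ell/n$ and $(2^r-1)\delta\le c(a)$. The backward argument is identical.

Steps 1 and 3 take $\tilde{\mathcal O}(n^2)$ time per node. For step 2, we count the triples $(z,g,k)$ with $z\le2n$ and $g$ a multiple of $2^{r(z)}$. There are at most

$$(2n+2)\sum_{z=0}^{2n}\Big(\frac N{2^{r(z)}}+1\Big)=\tilde{\mathcal O}(n^2).$$

For fixed $i$ and $z$, the nonempty arcs $(i,j)$ of class $z$ correspond to an interval of nodes $j$, which we find by binary search.

In the forward direction, we keep one store for each $(r,g,\kappa)$. For each triple, node $i$ inserts one function into store $(r(z),g,k+z)$. By (5), this function gives the weight of the extended path in terms of $D_j$, up to a term that depends only on $j$. It is restricted to the interval of class $z$. Node $j$ queries each store once.

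In the backward direction, we keep one store for each $(r,g,k)$. Node $j$ inserts its path from step 1, with key $j$, and (5) is now read as an affine function of $\lambda$ with slope $D_j$. For each triple, node $i$ makes one query, with argument $\lambda_{i+1}$ and the interval of class $z$. It then takes the best answer for each $(r,g,k+z)$. □

### 4.2 Joining forward and backward labels

The cost errors in (6) may add up to far more than $\varepsilon B$ along a path. The next lemma shows that a forward and a backward label can still be combined into a good plan.

**Lemma 6** *If $opt\le B$, then there is a feasible plan of cost at most $opt+26\delta$ of the form $PQ$ or $PM(q)Q$, where $P$ is a forward label, $Q$ is a backward label and $M(q)$ is a bridge.*

**Proof** Put $\theta=opt+26\delta$, so that $\theta<2B-2\delta$. Let $Z^*$ be an optimal plan as in Theorem 1.

*Traces.* For each $\ell$, we define a path $Z_\ell$. If $Z^*$ is a path, let $Z_\ell=Z^*$. Otherwise, $Z^*$ contains a bridge $M(q^*)$ from $i$ to $j$. By concavity, there is an endpoint $q_\ell\in\{0,m\}$ such that

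$$w_\ell(M(q))\le w_\ell(M(q^*))\quad\text{for all } q \text{ between } q^* \text{ and } q_\ell,\text{ inclusive}. \tag{7}$$

We obtain $Z_\ell$ by replacing $M(q^*)$ with $M(q_\ell)$.

The *forward $\ell$-trace* starts at node $0$ and applies Lemma 5 to the successive arcs of $Z_\ell$. It gives a label $P_u$ at each node $u$ that it reaches. It *stops* if $c(P_ua)>2B$ for the next arc $a$. Among the arcs that it has passed, those outside the bridge cost at most $B$ in total. There are at most two others, each of cost at most $2B$. By (6),

$$w_\ell(P_u)\le w_\ell(\text{the part of }Z_\ell\text{ up to }u)+10\mu_\ell\delta. \tag{8}$$

The backward trace gives labels $Q_u$ with the symmetric bound. A trace is *low* if it does not stop and its last label costs at most $\theta$. Otherwise it is *high*.

*Choice of multipliers.* Both $N$-traces are low. Indeed, by (7) and (8), each of their labels, with or without the next arc, has weight at most $W+\mu_N(opt+10\delta)$. Its cost is therefore at most $opt+11\delta$.

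If the forward $0$-trace is low, its last label has emission at most $\hat C+\mu_0(opt+10\delta)<\hat C+1$. By integrality, this label is feasible, and we are done.

Otherwise, let $\ell<N$ be the largest index that has a high trace. We assume that the forward $\ell$-trace is high, since the other case is symmetric. Take the labels $P_u$ from this trace and the labels $Q_u$ from the backward $(\ell+1)$-trace, which is low.

*A sequence of plans.* List the following plans in order:

1. $P_uQ_u$ for the nodes $u\le i$ of $Z^*$;
2. $P_iM(q)Q_j$, with $q$ running from $q_{\ell+1}$ to $q_\ell$;
3. $P_uQ_u$ for the nodes $u\ge j$ of $Z^*$.

If $Z^*$ is a path, we simply list $P_uQ_u$ for all its nodes. If the forward trace stops at $u$ before an arc outside the bridge, the list ends with $P_uQ_u$. If it stops before an arc of $M(q_\ell)$, the list ends after part 2.

The first plan costs at most $\theta$. The last plan costs more than $\theta$: either it is the last label of the high trace, or that trace has stopped and (6) shows that the plan costs more than $2B-2\delta$. Also by (6), each discrete step changes the cost by less than $4\delta$. This includes the steps into and out of part 2.

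Each listed plan $Z$ consists of two or three pieces. By (7) and (8), each piece $Y$ has weight at most that of the corresponding piece $Y^*$ of $Z^*$, under $w_\ell$ or under $w_{\ell+1}$, apart from the two errors $10\mu_\ell\delta$ and $10\mu_{\ell+1}\delta\le11\mu_\ell\delta$. For the pieces compared under $w_{\ell+1}$, we use

$$w_\ell(Y)\le w_{\ell+1}(Y),\qquad w_{\ell+1}(Y^*)\le w_\ell(Y^*)+\mu_\ell\,c(Y^*)/n.$$

Summing over the pieces gives

$$e(Z)+\mu_\ell\,c(Z)\le\hat C+\mu_\ell(opt+22\delta).$$

Hence every listed plan of cost at least $\theta-4\delta$ is feasible.

*Conclusion.* Suppose that the list contains no feasible plan of cost at most $\theta$. Then no listed cost lies in $[\theta-4\delta,\theta]$. We traverse the list backwards. The cost starts above $\theta$ and remains so in every discrete step.

It also remains so across part 2. If $q_\ell\ne q_{\ell+1}$ and the cost exceeds $\theta$ at $q_\ell$, then it exceeds $\theta$ at nearby interior points. By continuity, it does so on all of $(0,m)$. These plans are feasible, so the plan at $q_{\ell+1}$ is feasible too, and by assumption it costs more than $\theta$. We conclude that the first plan costs more than $\theta$, a contradiction. □

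From now on, we keep only one label per node, direction and class, namely one of least emission over all $\ell$. This leaves $\mathcal O(n)$ labels per node. Replacing the two labels in Lemma 6 yields a feasible plan of the same form with cost at most $opt+28\delta$. We call such a plan a *witness*.

### 4.3 Finding the double-sourcing block

A witness $PM(q)Q$ is *steep* if $0<q<m$, $c(v-1,j)>4B$, and the path $P\,(i,j)\,Q$ is infeasible. All other witnesses are *ordinary*. We treat the two kinds separately.

Observe that if $0<q<m$ and $c(v-1,j)>4B$, then $\pi_v>\pi_{i+1}$. This is because the cost is affine on $(0,m)$, is less than $2B$ at $q$, and exceeds $4B$ near $0$.

**Lemma 7** *There is an $\tilde{\mathcal O}(Tn^2)$ time search that finds a feasible plan of cost at most $opt+36\delta$ whenever $opt\le B$ and an ordinary witness exists.*

**Proof** Define $\Gamma$ with $\rho=\min\{1,\delta/(TU)\}$, so that $T\eta(\rho)\le\delta$. We first show that some feasible plan of cost at most $opt+32\delta$ has one of two forms:

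* (a) $PQ$ or $P\,(i,j)\,Q$;
* (b) $PM(q)Q$ with $q\in\Gamma\cup\{0\}$, $q<m$ and $c(v-1,j)\le4B$.

The witness itself has such a form unless it contains a bridge with $0<q<m$. If moreover $c(v-1,j)>4B$, then $P\,(i,j)\,Q$ is feasible, and by the observation above it is cheaper than the witness.

So let $c(v-1,j)\le4B$. If the emission is nonincreasing in $q$ on $(0,m)$, we round $q$ up. By Lemma 2, this costs at most $3\delta$. Otherwise, we round $q$ down to $\Gamma\cup\{0\}$. Only $x_v$ grows, by at most $\max\{m/n,\rho\}$. Since $p_vm\le4B$, this costs at most $4\delta$. The claim follows.

*Left parts.* Let $X\le D_T$ be any point $D_j$ or $D_{v-1}+q$ with $q\in\Gamma$. There are $\tilde{\mathcal O}(Tn)$ such points. A *left part* at $X$ is a forward label at some node $i$ together with the leg $(i+1;D_i,X)$. Its *index* is the sum of their two classes.

For every $X$ and every index $\kappa\le2n$, we find a left part of least emission, using one store per index. Each label inserts one function for each class of nonempty legs, and one for the empty leg. There are $\mathcal O(Tn^2)$ insertions and $\tilde{\mathcal O}(Tn^2)$ queries.

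*Right parts.* Let $q\in\Gamma\cup\{0\}$ and $X=D_{v-1}+q$. A *right part* for $(v,q)$ is a leg $(v;X,D_j)$ together with a backward label $Q$ at $j$, where $D_j>X$ and $c(v-1,j)\le4B$. Its index is the class of the arc $(v-1,j)$ plus the class of $Q$. By (4), its cost and emission differ from those of $(v-1,j)\,Q$ by amounts that depend only on $(v,q)$.

For fixed $v$, split the relevant nodes $j$ into $\mathcal O(n+|\Gamma|)$ intervals. On each interval, the class of $(v-1,j)$ is constant, and so is the truth of each condition $D_j>D_{v-1}+q$. For each interval and each class of $Q$, one backward query as in Lemma 5 minimises $e(v-1,j)+e(Q)$. We scan the intervals from right to left and maintain the best answer for each index. This gives a right part of least emission for every $q$ and every index, in $\tilde{\mathcal O}(n^2)$ time per period $v$.

*Combination.* For each $j$, we pair the selected left parts at $D_j$ with the backward labels at $j$. For each $(v,q)$, we pair the selected left and right parts. In either case, both lists have length $\mathcal O(n)$. By sorting, we find the cheapest pair with total emission at most $\hat C$ in $\tilde{\mathcal O}(n)$ time.

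Replacing a part by the selected part of the same index does not raise the emission, and raises the cost by less than $2\delta$. Applying this to the plan of form (a) or (b) proves the lemma. □

In a steep witness, period $v$ is clean but so expensive that any remaining budget can be spent there. If the remaining budget is of order $2^r\delta$, we need the other costs only to within $2^r\delta$, but the multiplier to within a factor $1+2^{-r}$. The next search balances these two precisions.

**Lemma 8** *There is an $\tilde{\mathcal O}(Tn^2)$ time procedure that, given $0\le C\le2B-9\delta$, either fails or returns a feasible plan of cost at most $C+9\delta$. It succeeds if $opt\le B$, a steep witness exists, and $C\ge opt+32\delta$.*

**Proof** We enumerate

* all powers of two $y$ with $1\le y\le D_T$;
* all $r\ge0$ with $2^r\le n$;
* all $\mu\in G_{2^r}\cap[1/(2U),TU]$.

Put $s=2^r\delta$, $w=e+\mu c$ and $\lambda_t=\hat\pi_t+\mu\pi_t$. A period $v$ is *eligible* at node $j$ if

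$$K_v\le2B,\qquad \hat K_v<16\mu s,\qquad D_{v-1}\le D_j-y,\qquad c(v;D_j-y,D_j)\ge2B.$$

Its *type* is the pair $\big(\lfloor K_v/s\rfloor,\ \lfloor(\hat K_v+\mu K_v)/(\mu\delta)\rfloor\big)$. The first entry has $\mathcal O(n/2^r)$ possible values, and for each of them the second has $\mathcal O(2^r)$. So there are $\mathcal O(n)$ types.

For every node $j$, every type and every integer $0\le\kappa\le2B/s$, we make three choices. If one of them is impossible, we skip the combination.

1. Choose an eligible period $v'$ of this type with least $\lambda_{v'}$.
2. Choose a node $i'$ and a forward label $P'$ at $i'$ that minimise $w(P')+w(i',j)$ subject to
$$D_{i'}\le D_j-y,\qquad\lambda_{i'+1}\ge\lambda_{v'},\qquad\lfloor c(P')/s\rfloor+\lfloor c(i',j)/s\rfloor=\kappa.$$
3. Choose a backward label $Q'$ at $j$ of least weight among those of cost at most $C-c(P')-c(i',j)-K_{v'}$.

In the path $P'\,(i',j)\,Q'$, we now transfer the last $x\le y$ units of the middle arc to period $v'$. By (4), the resulting plan costs at most

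$$\bar c(x)=c(P')+c(i',j)+K_{v'}+c(Q')+(\pi_{v'}-\pi_{i'+1})x.$$

Its emission is at most the analogous expression $\bar e(x)$. We have $\bar c(0)\le C$ by choice 3 and $\bar c(y)\ge2B$ by eligibility. Hence some $x\in(0,y]$ solves $\bar c(x)=C+9\delta$. If $\bar e(x)\le\hat C$, we return this plan.

*Correctness.* Consider a steep witness $PM(q)Q$. Put

$$b=c(P)+c(i,j)+K_v+c(Q),\qquad \hat b=e(P)+e(i,j)+\hat K_v+e(Q).$$

Let $\Delta=\pi_v-\pi_{i+1}>0$ and $\hat\Delta=\hat\pi_{i+1}-\hat\pi_v$. The witness has cost $b+\Delta x_v\le C-4\delta$ and emission $\hat b-\hat\Delta x_v\le\hat C$. Since $P\,(i,j)\,Q$ is infeasible, $\hat\Delta x_v>\hat K_v\ge0$. So $\Delta\le U$ and $\hat\Delta\le TU$ are positive integers, and $\sigma=\hat\Delta/\Delta$ lies in $[1/U,TU]$. With $R=C-b\ge4\delta$, we obtain

$$\hat b-\sigma R\le\hat C,\qquad\hat K_v<\sigma R.$$

Take $r$ with $4s\le R<8s$, take $y$ with $m/2<y\le m$, and let $\mu$ be the largest element of $G_{2^r}$ not above $\sigma$. Then

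$$\sigma R\le\mu R+8\mu\delta,\qquad \hat K_v<16\mu s,\qquad \lambda_v-\lambda_{i+1}=(\mu-\sigma)\Delta\le0.$$

The leg $(v;D_j-y,D_j)$ contains the more expensive half of the units of arc $(v-1,j)$, so it costs more than $2B$. Thus $v$ is eligible at $j$.

Now take the type of $v$ and $\kappa=\lfloor c(P)/s\rfloor+\lfloor c(i,j)/s\rfloor$. Since $\lambda_{v'}\le\lambda_v\le\lambda_{i+1}$, the pair $(i,P)$ is admissible in choice 2. Next, $c(P')+c(i',j)+K_{v'}$ exceeds $c(P)+c(i,j)+K_v$ by less than $3s<R$, so $Q$ is admissible in choice 3. Finally, the set-up weights of $v$ and $v'$ differ by less than $\mu\delta$. The function $\bar e+\mu\bar c$ has slope $\lambda_{v'}-\lambda_{i'+1}\le0$, so

$$\bar e(x)+\mu\bar c(x)\le\hat b+\mu b+\mu\delta.$$

Substituting $\bar c(x)=C+9\delta$ gives

$$\bar e(x)\le\hat b-\mu R-8\mu\delta\le\hat b-\sigma R\le\hat C.$$

*Running time.* Fix $(y,r,\mu)$. Since $S$ is convex, a period that is eligible at $j$ remains eligible at later nodes. We find its first such node by binary search and maintain choice 1 in a sweep over $j$.

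For choice 2, we use one store per $\kappa$, with $\lambda_{i'+1}$ as the third key. At each node, only the label of least weight for each value of $\lfloor c(P')/s\rfloor$ is needed. Hence there are $\mathcal O(n^2/4^r)$ insertions and $\mathcal O(n^2/2^r)$ queries per node. Choice 3 is a binary search in a list of prefix minima.

The time for fixed $(y,r,\mu)$ is therefore $\tilde{\mathcal O}(Tn^2/2^r)$. There are $\tilde{\mathcal O}(2^r)$ values of $\mu$ for each $r$, and logarithmically many values of $r$ and $y$. □

### 4.4 FPTAS for fixed-plus-linear costs and emissions

**Theorem 9** *For fixed-plus-linear ELSEC with nonnegative integer data, a deterministic algorithm finds a feasible plan of cost at most $(1+\varepsilon)opt$, or establishes infeasibility, in time*

$$\mathcal O\!\left(\frac T{\varepsilon^2}\log^{\mathcal O(1)}\frac{TU}\varepsilon\right).$$

The algorithm first minimises $(W+1)c+e$ without constraint (3). This takes $\mathcal O(T\log T)$ time and gives a path (Wagelmans et al., 1992).

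It then sets $n=\lceil84/\varepsilon\rceil$. For every power of two $B\in[1/(TU),2W]$, it does the following.

1. Compute the labels and run the search of Lemma 7.
2. Run the procedure of Lemma 8 with $C=2B-9\delta$. If it succeeds, bisect over the multiples of $\delta$ to find a successful $C$ such that $C=0$ or $C-\delta$ fails.

The cheapest feasible plan found is returned. If there is none, the algorithm reports infeasibility.

**Correctness of the approximation**

Suppose that the instance is feasible. If $opt=0$, the first path has weight at most $\min\{W,\hat C\}$. Its cost is an integer, so that cost is zero, and the path is feasible.

If $opt>0$, then by Lemma 3 one of the guesses satisfies $opt\le B<2\,opt$. For this guess, a witness exists by Lemma 6. If it is ordinary, Lemma 7 gives a feasible plan of cost at most $opt+36\delta$. If it is steep, every tested $C\ge opt+32\delta$ succeeds, including $2B-9\delta$. The bisection thus ends with $C<opt+33\delta$. In both cases, we find a feasible plan of cost at most

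$$opt+42\delta\le opt+84\,opt/n\le(1+\varepsilon)opt.$$

**Running time**

There are $\mathcal O(\log(TU))$ guesses, each with $\mathcal O(\log n)$ bisection steps. Lemmas 5, 7 and 8 give a total time of $\tilde{\mathcal O}(Tn^2)$. A label is stored as its cost, its emission and a pointer to the label that it extends, so the final plan is recovered in $\mathcal O(T)$ time. After replacing $\hat C$ by $\min\{\hat C,W\}$, all numbers used are rationals with $\mathcal O(\log(TU/\varepsilon))$ bits. This proves Theorem 9. □

**Corollary 10** *Suppose that holding costs and emissions are linear. Suppose also that production either uses fixed-plus-linear modes, $L$ in total over all periods, or has piecewise linear concave costs and emissions with $L$ pieces in total. If $\hat C$ is an integer and all demands, slopes and intercepts are integers in $[0,U]$, then Theorem 9 holds with $L$ in place of $T$.*

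**Proof** As in Retel Helmrich et al. (2012), the modes of one period are represented by consecutive periods, with free storage between them and with all demand in the last one.

For piecewise linear functions, create one mode for each maximal interval on which both $p_t$ and $\hat p_t$ are affine. Every original plan can be reproduced with the same cost and emission. Conversely, each mode overestimates $p_t$ and $\hat p_t$, and these functions are subadditive. Merging the production of the modes of a period therefore raises neither cost nor emission. □

### 4.5 FPTAS for general concave costs and emissions

We now allow arbitrary concave functions and real data. Function evaluations and arithmetic operations count as one step each.

**Theorem 11** *Consider a feasible instance of ELSEC. Suppose that we are given $LB$ with $0<LB\le opt$, and $\rho\in(0,D_T]$ with $\eta(\rho)\le\varepsilon LB/(2T)$. Then a feasible plan of cost at most $(1+\varepsilon)opt$ can be found in time*

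$$\mathcal O\!\left(\frac{T^2}{\varepsilon^2}\,\log\frac{2T}\varepsilon\,\log\frac{2D_T}\rho\,\log\frac{2\,opt}{LB}\right).$$

For example, if every cost function satisfies $f(x)-f(0+)\le\beta x^\alpha$ with $\alpha,\beta>0$, we can take $\rho=\min\{D_T,(\varepsilon LB/(2\beta T))^{1/\alpha}\}$. No growth bound is needed for the emissions.

Put $n=\lceil40/\varepsilon\rceil$, fix a guess $B$, and let $\delta=B/n$. We obtain labels from an additive version of the recursion of Ashvinkumar et al. (2025) for acyclic networks, which examines long arcs less often than short ones. Let $\phi(j,b)=\infty$ for $b<0$ and $\phi(0,b)=0$ for $b\ge0$. For $j\ge1$ and integers $0\le b\le(n+1)T$, define

$$\phi(j,b)=\min\Big\{\phi(j,b-1),\ \min_{i<j:\ (j-i)\mid b}\big[\phi\big(i,\,b-\lceil Tc(i,j)/\delta\rceil\big)+e(i,j)\big]\Big\}.$$

The forward labels at $j$ are the paths that attain $\phi(j,b)$ for multiples $b$ of $T$. Backward labels are computed symmetrically. There are $\mathcal O(n)$ labels per node.

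The candidate plans are the forward labels at $T$, and all plans $PM(q)Q$ in which $q$ or $m-q$ belongs to $\Gamma\cup\{0\}$. We find the cheapest feasible candidate as follows.

Fix either the pair $(v,q)$ or the pair $(j,m-q)$. In both cases, $X=D_{v-1}+q$ is fixed, and at most $T$ pairs $(v,j)$ remain. With $E_k(X)=\sum_{\tau\le k}h_\tau(X-D_\tau)$, the cost of $PM(q)Q$ is

$$
\begin{aligned}
&\big[c(P)+p_{i+1}(X-D_i)-E_i(X)\big]\\
&\quad+\big[E_{v-1}(X)+p_v(D_j-X)+E_j(D_j)-E_{v-1}(D_j)+c(Q)\big].
\end{aligned}
$$

The emission splits in the same way. The first bracket depends only on $(i,P)$, and the brackets are linked only by the condition $i\le v-2$.

We go through the pairs $(v,j)$ in order of nondecreasing $v$. Each $(i,P)$ with $i\le v-2$ is inserted once into a balanced tree. The tree is ordered by the first emission bracket and records the least first cost bracket in each subtree. For each backward label $Q$ at $j$, one query then gives the cheapest feasible completion.

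We run this search for $B=LB,2LB,4LB,\dots$, and stop as soon as it finds a feasible plan of cost at most $B$.

**Correctness of the approximation**

A path that attains $\phi(j,b)$ costs at most $b\delta/T$. Conversely, let $Z$ be a path from $0$ to $j$. Any $k$ consecutive integers contain a multiple of $k$, so induction over the arcs of $Z$ shows that $\phi(j,b)\le e(Z)$ whenever

$$b\ge\sum_{(u,u')\in Z}\big(\lceil Tc(u,u')/\delta\rceil+u'-u-1\big).$$

The right-hand side is at most $Tc(Z)/\delta+T$. Hence, if $c(Z)\le B$, some label at $j$ has emission at most $e(Z)$ and cost at most $c(Z)+2\delta$. The same holds backwards.

Let $B\ge opt$, and take an optimal plan as in Theorem 1. Round its bridge, if it has one, by Lemma 2, and replace its paths by labels. We obtain a feasible candidate of cost at most

$$opt+5\delta+\varepsilon LB/2.$$

If $B\ge2\,opt$, this is at most $B$. The final guess therefore satisfies $opt\le B<4\,opt$, and the returned plan costs at most $opt+20\,opt/n+\varepsilon\,opt/2\le(1+\varepsilon)opt$.

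**Running time**

Arc $(i,j)$ is examined $\mathcal O(nT/(j-i))$ times, so the labels take $\mathcal O(nT^2\log(2T))$ time. All values $E_k(D_j)$ are computed beforehand in $\mathcal O(T^2)$ time. There are $\mathcal O(T|\Gamma|)$ pairs to fix. Each needs $\mathcal O(T)$ time for the values $E_k(X)$ and $\mathcal O(Tn\log(Tn))$ time for the tree. Multiplying by the $\mathcal O(\log(2\,opt/LB))$ guesses proves Theorem 11. □

## 5 Conclusions & further research

For fixed-plus-linear integer data and a fixed accuracy, a hard emission cap adds only polylogarithmic factors to the running time of lot-sizing. This holds even when the optimal plan uses double-sourcing. For general concave functions, under the assumptions of Theorem 11, the dependence on the horizon is quadratic up to logarithmic factors, as in the classic recursion without a cap.

Three questions remain open. Can the factor $\varepsilon^{-2}$ be reduced while the time stays near-linear in $T$? Can the logarithmic dependence on $U$ be removed? Does Theorem 9 extend to piecewise linear concave holding functions, for which (4) fails? We have not optimised the constants or carried out computational tests, so the practical performance of these schemes also remains to be studied.

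## References

N. Absi, S. Dauzère-Pérès, S. Kedad-Sidhoum, B. Penz, and C. Rapine. Lot sizing with carbon emission constraints. *European Journal of Operational Research*, 227(1):55–61, 2013.

A. Aggarwal and J. K. Park. Improved algorithms for economic lot size problems. *Operations Research*, 41(3):549–571, 1993.

V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

V. Ashvinkumar, A. Bernstein, and A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. In *Proceedings of SODA*, pages 5263–5277, 2025.

S. Benjaafar, Y. Li, and M. Daskin. Carbon footprint and the management of supply chains: Insights from simple models. *IEEE Transactions on Automation Science and Engineering*, 10(1):99–116, 2013.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

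A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128:355–372, 2011.

F. Ergun, R. Sinha, and L. Zhang. An improved FPTAS for restricted shortest path. *Information Processing Letters*, 83(5):287–291, 2002.

A. Federgruen and M. Tzur. A simple forward algorithm to solve general dynamic lot sizing models with $n$ periods in $O(n\log n)$ or $O(n)$ time. *Management Science*, 37(8):909–925, 1991.

J. Krarup and O. Bilde. Plant location, set covering and economic lot size: An $O(mn)$-algorithm for structured problems. In *Numerische Methoden bei Optimierungsaufgaben, Band 3*, pages 155–180. Birkhäuser, 1977.

R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. In *Proceedings of SWAT*, pages 66–75, 1996.

M. J. Retel Helmrich, R. Jans, W. van den Heuvel, and A. P. M. Wagelmans. The economic lot-sizing problem with an emission constraint. Econometric Institute Report EI 2011-41, 2012. Journal version: The economic lot-sizing problem with an emission capacity constraint. *European Journal of Operational Research*, 241(1):50–62, 2015.

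G. Righini and M. Salani. Symmetry helps: Bounded bi-directional dynamic programming for the elementary shortest path problem with resource constraints. *Discrete Optimization*, 3(3):255–273, 2006.

H. E. Romeijn, D. Romero Morales, and W. van den Heuvel. Computational complexity of finding Pareto efficient outcomes for biobjective lot-sizing models. *Naval Research Logistics*, 61(5):386–402, 2014.

S. Sahni. General techniques for combinatorial approximation. *Operations Research*, 25(6):920–936, 1977.

A. P. M. Wagelmans, C. P. M. van Hoesel, and A. Kolen. Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. *Operations Research*, 40:S145–S156, 1992.

H. M. Wagner and T. M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5:89–96, 1958.
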